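# Prophet inequalities for the 2-stage and multistage stochastic matroid base problem with log-concave costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the purchase of a matroid base over several stages when future costs are random and nonnegative. For two stages and an arbitrary list of scenarios, a logarithmic approximation factor is unavoidable unless P = NP. We show that this barrier disappears when the second-stage cost vector is log-concave, whatever its correlations. For every matroid, a greedy rule with $O(\varepsilon^{-2})$ samples pays in expectation at most $e/(e-1)+\varepsilon$ times the expected cost of the best base in hindsight. This constant is optimal against that benchmark, and a single sample already gives the factor 2. For rank $r$ and $T$ stages with jointly log-concave costs, we obtain the factor $O(1+\log\min\{r,T\})$ in polynomial time, given conditional samples. For independent costs with known distributions of increasing failure rate average, we obtain the factor 4 for every $T$.

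*Keywords:* Stochastic matroid base problem, Prophet inequality, Log-concave distribution, Greedy algorithm

## 1. Introduction

In the 2-stage stochastic matroid base problem, elements can be bought today at known costs or tomorrow at random costs. Once tomorrow's costs are revealed, today's purchase must be completed to a base. The aim is to minimize the expected total payment. An early purchase protects against high costs later, but it gives up any bargain that may appear.

Dhamdhere, Ravi and Singh [4] gave a logarithmic approximation for spanning trees and proved logarithmic hardness. Fukunaga, Ravi, Rudenko and Tang [7] obtained the factor $O(\log r+\log k)$ for any matroid of rank $r$ and any list of $k$ scenarios. For complete graphs with independent uniform costs in both stages, Flaxman, Frieze and Krivelevich [6] showed that a threshold rule comes within a small constant of the hindsight optimum. We know of no earlier constant guarantee for general graphs or matroids under a broad class of correlated cost distributions. With more stages, the sampling method of Swamy and Shmoys [15] needs a bound on cost inflation and a sample size exponential in the number of stages.

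A guarantee against the hindsight optimum is called a prophet inequality. Kleinberg and Weinberg [10] proved one for maximizing independent rewards over a matroid. For minimizing costs, no constant is possible in general, even in rank one [5]. In rank one, Livanos and Mehta [12] obtained the tight factor 2 for independent, identically distributed costs with monotone hazard rate.

**Our contribution.** We prove prophet inequalities for all matroids under log-concavity, a standard assumption in stochastic programming [13]. It covers uniform distributions on convex bodies in the nonnegative orthant, Gaussian vectors conditioned on that orthant, and nonnegative linear factor models with log-concave shocks.

- For two stages we obtain the factor $e/(e-1)+\varepsilon$ from $O(\varepsilon^{-2})$ samples. Solving a single sampled scenario and buying its first-stage part gives the factor 2 (Theorem 1). The sample sizes do not depend on the matroid or on cost inflation.
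- For $T$ stages whose costs are jointly log-concave, we obtain the factors $O(\log T)$ and $O(1+\log r)$ in polynomial time from conditional samples (Theorems 2 and 3).
- For independent, not necessarily identical costs with increasing failure rate average, we obtain the factor 4 for every matroid and every $T$ (Theorem 4). This policy uses the distributions explicitly.

These results do not cover arbitrary scenario lists. The constant $e/(e-1)$ is optimal against hindsight, but we prove no matching computational hardness. We have not determined whether a constant independent of both $r$ and $T$ is possible for correlated log-concave costs.

Our starting point is the lemma of [7] that the savings from contraction are submodular. We evaluate the marginal savings in the greedy order of the current costs. In that order they describe the hindsight optimum exactly, and each of them is the lifetime of a system in the sense of reliability theory [1]. Using expected marginal values as thresholds is an idea of [10], and the fractional potential in Theorem 4 is modeled on the ex-ante analysis of Lee and Singla [11]. Buying the solution of sampled scenarios goes back to boosted sampling [8]. A single-sample spanning tree problem without recourse is studied in [9].

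Section 2 defines the problem. Sections 3 and 4 give the facts we need about matroids and distributions. Section 5 presents and analyzes the algorithms, and Section 6 gives lower bounds.

## 2. Problem definition

Let $M$ be a matroid of rank $r\ge1$ on a set $E$ of $n$ elements, given by an independence oracle. We write $\mathrm{rk}$ and $\mathrm{cl}$ for its rank function and closure. The ground set is partitioned into stages $E_1,\dots,E_T$, and the costs form a random vector $c\in\mathbb R_+^E$.

In stage $s$, a *policy* sees the costs of $E_s$ and irrevocably buys some of these elements. Its purchases must form a base at the end. An element available in several stages is represented by parallel copies. Thus the problem of [7] has $T=2$ and deterministic costs on $E_1$.

Our benchmark is the wait-and-see value
$$\mathrm{WS}=\mathbb E\big[\min\{c(B):B\text{ is a base}\}\big].$$
No policy has expected cost below $\mathrm{WS}$. A policy has *ratio* $\alpha$ if its expected cost is at most $\alpha\cdot\mathrm{WS}$, in which case it is also an $\alpha$-approximation. A *sample* is a fresh draw of $c$ conditional on the costs seen so far. Drawing a sample and performing an arithmetic operation each count as one step.

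**Definition 1.** A probability measure $\mu$ is *log-concave* if $\mu(sK+(1-s)L)\ge\mu(K)^s\mu(L)^{1-s}$ for all compact $K,L$ and all $s\in(0,1)$.

By theorems of Prékopa [13] and Borell [3], this holds if and only if $\mu$ has a log-concave density on the affine hull of its support. In particular, deterministic coordinates are allowed. Restricting the density to a fiber shows that conditioning on some coordinates almost surely preserves log-concavity.

**Definition 2.** A random variable $X\in[0,\infty)$ has *increasing failure rate average* (is *IFRA*) if
$$\Pr(X>\lambda\theta)\le\Pr(X>\theta)^\lambda\qquad(\theta\ge0,\ \lambda\ge1).$$
A random vector $c\ge0$ is *jointly IFRA* if $\Pr(c\in\lambda D)\le\Pr(c\in D)^\lambda$ for every $\lambda\ge1$ and every upward-closed Borel subset $D$ of the nonnegative orthant.

Constants and variables with nondecreasing hazard rate are IFRA [1]. The multivariate notion is due to Block and Savits [2].

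## 3. Properties of matroids

We first show that the decisions of one stage separate into one comparison per element. We then prove a scaling property of a fractional relaxation, which is needed only for independent costs.

**Notation.** We write $S+a$ for $S\cup\{a\}$ and $U_{\le\theta}$ for $\{u\in U:c(u)\le\theta\}$. For $S,U\subseteq E$ and $a\in E$, let
$$Z(S,U)=\min\{c(Y):Y\subseteq U,\ S\cup Y\text{ spans }M\},$$
$$b(a\mid S,U)=\min\{\theta\ge0:a\in\mathrm{cl}(S\cup U_{\le\theta})\},$$
where $\min\varnothing=\infty$. For fixed sets, each of these functions of $c$ is either identically $\infty$, or finite, continuous, nondecreasing and positively homogeneous. The greedy algorithm gives
$$Z(S,U)=\int_0^\infty\big(r-\mathrm{rk}(S\cup U_{\le\theta})\big)\,d\theta. \tag{1}$$
Consequently,
$$Z(S,U)=Z(S+a,U)+b(a\mid S,U). \tag{2}$$

**Lemma 1.** *Let $A=\{a_1,\dots,a_l\}$ have costs $x_1\le\dots\le x_l$, and suppose that $S\cup A\cup U$ spans $M$. Put $b_i=b(a_i\mid S\cup\{a_1,\dots,a_{i-1}\},U)$. Then*
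$$Z(S,A\cup U)=Z(S\cup A,U)+\sum_{i}\min\{x_i,b_i\}, \tag{3}$$
*and every $X\subseteq A$ satisfies*
$$Z(S\cup X,U)\le Z(S\cup A,U)+\sum_{i:\,a_i\notin X}b_i. \tag{4}$$

**Proof.** Fix $\theta$. The set $A_{\le\theta}$ is a prefix of $A$. Add the remaining elements of $A$, in order, to $S\cup A_{\le\theta}\cup U_{\le\theta}$. The element $a_i$ raises the rank exactly when $b_i>\theta$. Hence
$$\mathrm{rk}(S\cup A\cup U_{\le\theta})-\mathrm{rk}(S\cup A_{\le\theta}\cup U_{\le\theta})=|\{i:x_i>\theta,\ b_i>\theta\}|.$$
Integrating and using (1) proves (3).

For (4), add the elements of $A\setminus X$ to $S\cup X$ in order, applying (2) each time. When $a_i$ is added, all of $a_1,\dots,a_{i-1}$ are present, so $Z$ drops by at most $b_i$. □

Inequality (4) is the submodularity of [7, Lemma 3]. The point of the lemma is that the same numbers $b_i$ appear in the identity (3).

For $w\in[0,\infty]^U$, define
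$$\phi_w(F)=r-\mathrm{rk}(F)-w(U\setminus F),\qquad d(S,w)=\max_{S\subseteq F\subseteq E}\phi_w(F).$$
The choice $F=E$ shows that $d(S,w)\ge0$.

**Lemma 2.** *Let $a\notin U$ and $h(w)=d(S,w)-d(S+a,w)$. Then $0\le h(w)\le1$. If $\lambda\ge1$ and $w'\ge\lambda w$, then*
$$1-h(w')\ge\min\{1,\lambda(1-h(w))\}.$$

**Proof.** Adding $a$ to $F$ lowers $\phi_w(F)$ by at most one, which gives the first claim.

Let $F_1$ attain $d(S+a,w)$, and let $F$ attain $d(S,w')$. Put $Y=U\cap(F_1\setminus F)$ and $\Delta=\mathrm{rk}(F_1)-\mathrm{rk}(F\cap F_1)$. Since $\phi_{w'}(F)\ge0$, the weight $w'(Y)$ is finite. We have
$$h(w)\ge\phi_w(F\cap F_1)-\phi_w(F_1)=\Delta-w(Y).$$
By submodularity of the rank,
$$h(w')\le\phi_{w'}(F)-\phi_{w'}(F\cup F_1)\le\Delta-\lambda w(Y)\le\Delta-\lambda(\Delta-h(w)).$$
If $\Delta=0$, the bound $\Delta-\lambda w(Y)$ gives $h(w')=0$. If $\Delta\ge1$, the last expression is at most $1-\lambda(1-h(w))$. □

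## 4. Properties of cost distributions

The next two lemmas are classical [1, 2, 14]. We include the short proofs.

**Lemma 3.** *A random vector $c\ge0$ is jointly IFRA if it is log-concave, or if its coordinates are independent and IFRA. If $c$ is jointly IFRA, then every finite $Z(S,U)$ and every finite $b(a\mid S,U)$ is IFRA.*

**Proof.** If $D$ is upward closed, then $\frac1\lambda(\lambda D)+(1-\frac1\lambda)\mathbb R_+^E\subseteq D$. Log-concavity and inner regularity therefore give $\Pr(c\in D)\ge\Pr(c\in\lambda D)^{1/\lambda}$.

For independent coordinates, let $\Lambda_a(\theta)=-\ln\Pr(c(a)>\theta)$ and $g_a(s)=\inf\{\theta\ge0:\Lambda_a(\theta)\ge s\}$. Then $c$ is distributed as $g(\xi)$, where $\xi$ has independent standard exponential coordinates. The IFRA property gives $g(\xi/\lambda)\ge g(\xi)/\lambda$. Hence $g(\xi)\in\lambda D$ implies $\xi\in\lambda g^{-1}(D)$. The set $g^{-1}(D)$ is upward closed and $\xi$ is log-concave, so the first case applies.

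Finally, if $f$ is nondecreasing and positively homogeneous, then $\{f>\theta\}$ is upward closed and $\{f>\lambda\theta\}=\lambda\{f>\theta\}$. □

**Lemma 4.** *Let $X$ be IFRA with mean $m>0$. The following hold for all $x\ge0$, $\kappa>0$, $\lambda\ge1$ and every event $H$.*

1. $\mathbb E(X-x)^+\le me^{-x/m}$ *and* $\Pr(X>\lambda m)\le e^{1-\lambda}$.
2. $\min\{x,\kappa m\}\le\dfrac{\kappa}{1-e^{-\kappa}}\,\mathbb E\min\{x,X\}$.
3. $m\Pr(X\le x)\le\mathbb E\min\{x,X\}\le x$.
4. $\mathbb EX^2\le2m^2$ *and* $\mathbb E[X\mathbf 1_H]\le m\sqrt{2\Pr(H)}$.

**Proof.** Let $\Lambda(\theta)=-\ln\Pr(X>\theta)$. The ratio $\Lambda(\theta)/\theta$ is nondecreasing, and in particular $m<\infty$. It follows that $\Pr(X>\theta)-e^{-\theta/m}$ is nonnegative up to some point and nonpositive afterwards. Its total integral is zero, so
$$\mathbb E\min\{x,X\}\ge m(1-e^{-x/m}).$$
This is the first bound in item 1. The second follows from $m\Pr(X>\lambda m)\le\mathbb E(X-(\lambda-1)m)^+$. Item 2 follows because $m(1-e^{-x/m})$ is increasing and concave in $x$.

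The function $\Lambda$ is superadditive, so $\mathbb E(X-x)^+\le m\Pr(X>x)$. This proves item 3. Finally, $\mathbb EX^2=2\int_0^\infty\mathbb E(X-x)^+dx\le2m^2$, and the Cauchy–Schwarz inequality completes item 4. □

**Lemma 5.** *Let $X$ be as in Lemma 4, and let $\hat m$ be the average of $N$ independent copies of $X$. Put $\eta_N=e\cdot0.825^{N-1}$.*

1. $\Pr(\hat m\le zm)\le\eta_Nz$ *for* $0\le z\le1/2$.
2. $x\Pr(x<\kappa\hat m)+\kappa m\Pr(x\ge\kappa\hat m)\le(1+4/\sqrt N)\min\{x,\kappa m\}$ *for* $x\ge0$ *and* $\kappa>0$.

**Proof.** Scale so that $m=1$. For $s>0$, Lemma 4(1) gives
$$1-\mathbb Ee^{-sX}=s^2\int_0^\infty e^{-sx}\,\mathbb E\min\{x,X\}\,dx\ge\frac{s}{1+s}.$$
Markov's inequality with $s=1/z-1$ yields $\Pr(\hat m\le z)\le(ze^{1-z})^N\le\eta_Nz$. The case $z=0$ follows by taking a limit.

For item 2, let $z=x/\kappa$. The left side equals $\kappa\min\{z,1\}+\kappa|z-1|p$, where $p$ is the probability that the comparisons $z<\hat m$ and $z<1$ disagree. If $z\ge1/2$, then Lemma 4(4) gives
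$$|z-1|p\le\mathbb E|\hat m-1|\le N^{-1/2}\le2N^{-1/2}\min\{z,1\}.$$
If $z<1/2$, then $|z-1|p\le\eta_Nz\le4z/\sqrt N$. □

## 5. Algorithms

### 5.1. Overview

The number $b_i$ in Lemma 1 is the hindsight value of owning $a_i$. The hindsight optimum pays $\min\{x_i,b_i\}$ for this element. A policy that compares $x_i$ with the mean of $b_i$ pays at most $\min\{x_i,\mathbb Eb_i\}$, and Lemma 4 bounds the loss by $e/(e-1)$.

Repeating this argument would lose that factor in every stage. We avoid this by raising the thresholds, which makes the loss from each rejection exponentially small. To remove the dependence on $T$ altogether, we show that a whole sequence of consecutive rejections loses little. For independent costs, a fractional potential removes the dependence on $r$ as well.

### 5.2. The greedy policy

Define
$$\alpha_1=1,\qquad\alpha_{j+1}=\frac{\alpha_j}{1-e^{-\alpha_j}}.$$
Thus $\alpha_2=e/(e-1)$ and $\alpha_3<2$.

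> **Algorithm 1.** Input: a sample size $N$.
>
> 1. Set $S=\varnothing$.
> 2. In each stage $s=1,\dots,T-1$:
>    - Sort $E_s=\{a_1,\dots,a_l\}$ by cost, and let $U=E_{s+1}\cup\dots\cup E_T$.
>    - Draw $N$ samples. Let $\hat m_i$ be the average of $b(a_i\mid S\cup\{a_1,\dots,a_{i-1}\},U)$ over them.
>    - Buy $X=\{a_i:c(a_i)<\alpha_{T-s}\hat m_i\}$ and add it to $S$.
> 3. In stage $T$, complete $S$ to a base at minimum cost.

A purchased $a_i$ has $\hat m_i>0$, so it is not spanned by $S\cup\{a_1,\dots,a_{i-1}\}$. Hence $S$ stays independent. Every $a_i$ with $b_i=\infty$ is purchased, so by (4) a completion always exists. The running time is polynomial in $n$ and $N$.

**Lemma 6.** *Condition on the history up to and including the costs of stage $s=T-j$, where $1\le j<T$. Suppose that the costs on $U$ are then jointly IFRA. With $\gamma=1+4/\sqrt N$,*
$$\mathbb E\big[c(X)+\alpha_jZ(S\cup X,U)\big]\le\gamma\,\alpha_{j+1}\,\mathbb EZ(S,E_s\cup U).$$

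**Proof.** Use the notation of Lemma 1 with $A=E_s$, and let $m_i=\mathbb Eb_i$. The samples are independent of the actual future costs. By (4), the left side is at most
$$\alpha_j\mathbb EZ(S\cup A,U)+\sum_i\big(x_i\Pr(a_i\in X)+\alpha_jm_i\Pr(a_i\notin X)\big).$$
If $0<m_i<\infty$, then Lemmas 3, 5(2) and 4(2) bound the $i$th summand by
$$\gamma\min\{x_i,\alpha_jm_i\}\le\gamma\alpha_{j+1}\mathbb E\min\{x_i,b_i\}.$$
If $m_i=0$ the summand is $0$, and if $m_i=\infty$ it is $x_i$, so the same bound holds. Now sum and apply (3). □

**Theorem 1.** *Let $T=2$ and let the first-stage costs be fixed. Suppose that the second-stage costs are jointly IFRA, for example log-concave.*

1. *Algorithm 1 has ratio $(1+4/\sqrt N)\,e/(e-1)$.*
2. *The following policy has ratio 2. Draw one sample and compute a minimum-cost base for it greedily, breaking ties in favor of $E_2$. Buy the first-stage elements of this base, and complete them optimally in the second stage.*

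**Proof.** Item 1 is Lemma 6 with $j=1$.

For item 2, apply Lemma 1 with $S=\varnothing$, $A=E_1$ and $U=E_2$. The greedy algorithm selects $a_i$ exactly when the sampled value of $b_i$ exceeds $x_i$. By (4), the expected cost is at most
$$\mathbb EZ(E_1,E_2)+\sum_i\big(x_i\Pr(b_i>x_i)+\mathbb E[b_i]\Pr(b_i\le x_i)\big),$$
where the second term is omitted if $b_i=\infty$. Each of the two terms is at most $\mathbb E\min\{x_i,b_i\}$, the second by Lemma 4(3). The claim follows from (3). □

**Theorem 2.** *If $c$ is log-concave, then Algorithm 1 has ratio $(1+4/\sqrt N)^{T-1}\alpha_T$, and $\alpha_T\le2\ln(2T)$. In particular, $N=T^2$ gives ratio $O(\log T)$ for $T\ge2$.*

**Proof.** All conditional cost distributions are log-concave, so Lemma 6 applies in every stage. Suppose that $S$ has been bought before the last $j$ stages. We claim that the conditional expected payment in these stages is at most
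$$\gamma^{j-1}\alpha_j\,\mathbb EZ(S,E_{T-j+1}\cup\dots\cup E_T).$$
This is an equality for $j=1$, and Lemma 6 gives the induction step because $\gamma\ge1$. The case $j=T$ is the stated ratio.

The map $\alpha\mapsto\alpha/(1-e^{-\alpha})$ is increasing. By induction, $\alpha_j\le L(1-e^{-L})^{-(j-1)}$ for every $L\ge1$. For $T\ge2$, taking $L=\ln(2T)$ gives $\alpha_T\le2\ln(2T)$. The case $T=1$ is immediate. □

### 5.3. A ratio independent of the number of stages

In this subsection $c$ is log-concave. Number the elements $1,\dots,n$ in any fixed order consistent with the stages. Put $U_t=\{t+1,\dots,n\}$ and $x_t=c(t)$.

> **Algorithm 2.** Let $\kappa=8\ln r+50$, $N=n+25$ and $S_0=\varnothing$. For $t=1,\dots,n$:
>
> 1. Let $\hat m_t$ be the average of $b(t\mid S_{t-1},U_t)$ over $N$ fresh samples.
> 2. If $x_t<2\kappa\hat m_t$, set $S_t=S_{t-1}+t$. Otherwise set $S_t=S_{t-1}$.

As before, $S_t$ is independent and $S_t\cup U_t$ spans $M$.

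Let $\mathbb E_t$ denote expectation given all costs and samples seen through step $t$. Under this conditioning, $c$ is still log-concave. Write
$$b_t=b(t\mid S_{t-1},U_t),\qquad m_t=\mathbb E_tb_t,\qquad W_t=Z(S_t,U_t).$$
Thus $W_t$ is the hindsight cost of completing $S_t$, with $\mathbb EW_0=\mathrm{WS}$ and $W_n=0$. By (2) and (3),
$$W_t-W_{t-1}=\begin{cases}-\min\{x_t,b_t\}&\text{if }t\text{ is bought},\\ (b_t-x_t)^+&\text{if }t\text{ is rejected}.\end{cases} \tag{5}$$
We call $(b_t-x_t)^+$ the *loss* of a rejection. Identity (3) and Lemma 4(2) also give
$$\mathbb E_tW_{t-1}\ge\mathbb E_t\min\{x_t,b_t\}\ge\tfrac12\min\{x_t,m_t\}. \tag{6}$$

A rejection is *safe* if $x_t\ge\kappa m_t$. The *run from $u$* is the maximal, possibly empty, sequence of consecutive safe rejections starting at step $u+1$.

**Lemma 7.** *Given the history through step $u$, the run from $u$ has positive loss with probability at most $10^{-9}/r^2$.*

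**Proof.** Condition on this history. Let $S=S_u$, and put $\beta(t)=b(t\mid S,U_u)$ for $t>u$. Note that the same set $U_u$ is used for every $t$. The function $\beta$ has two properties.

- It takes at most $r$ distinct positive values, since $\mathrm{rk}(S\cup(U_u)_{\le\theta})$ jumps at each of them.
- If $t\in\mathrm{cl}(Y)$ for a nonempty $Y\subseteq U_u$, then $\beta(t)\le\max_{s\in Y}\beta(s)$.

Let $\nu_t=\mathbb E_t\beta(t)$. Suppose that $t$ is the first step of the run with positive loss. Every earlier step $s$ of the run has $x_s\ge b_s$. Deleting these elements from $U_u$ one at a time therefore leaves $\mathrm{cl}(S\cup(U_u)_{\le\theta})$ unchanged for every $\theta$. It follows that $\beta(t)=\min\{x_t,b_t\}=x_t$.

Moreover, $\beta(t)\le b(t\mid S,U_t)$ for all cost vectors, so $\nu_t\le m_t\le x_t/\kappa$. A safe rejection with $x_t=0$ has no loss almost surely, and $\nu_t=0$ forces $\beta(t)=0$ almost surely. Up to a null event, positive loss therefore implies
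$$\beta(t)\ge\kappa\nu_t>0\quad\text{for some }t>u. \tag{7}$$

We now replace a union bound over all $t$ by one over short lists. For each integer $j$, build a list $Y_j$ by scanning $t=u+1,\dots,n$. Append $t$ if $\nu_t\in(2^{j-1},2^j]$ and $t$ is not in the closure of the current list. Then $|Y_j|\le r$, and whether $t$ is listed is determined at step $t$.

Suppose that (7) holds with $\nu_t\in(2^{j-1},2^j]$. Then $t\in\mathrm{cl}(Y_j)$, so some $s\in Y_j$ has $\beta(s)\ge\beta(t)>\kappa\nu_s/2$. Given the history through step $s$, the variable $\beta(s)$ is IFRA with mean $\nu_s$. By Lemma 4(1), the probability of (7) is at most
$$e^{1-\kappa/2}\,\mathbb E\sum_j|Y_j|.$$

Call a listed element $s$ *typical* if $\nu_s/4<\beta(s)\le4\nu_s$. By Lemma 4(3) and Markov's inequality, each listed element is typical with conditional probability at least $1/2$. Typical elements with the same value of $\beta$ lie in at most five lists. Hence there are at most $5r^2$ typical elements, and $\mathbb E\sum_j|Y_j|\le10r^2$. Finally, $10r^2e^{1-\kappa/2}=10e^{-24}/r^2\le10^{-9}/r^2$. □

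A rare loss could still be very large. The next lemma rules this out.

**Lemma 8.** *Given the history through step $u$, the expected total loss of the run from $u$ is at most $\mathbb E_uW_u/(2r)$.*

**Proof.** We use backward induction on $u$. Condition on the history and let $S=S_u$. If $S$ spans $M$, as it does for $u=n$, then there is no loss.

Otherwise, put $Z_t=Z(S,U_t)$ and $\mu=\mathbb E_uZ_u$. The sequence $Z_t$ is nondecreasing and $Z_n=\infty$. During the run, $W_t=Z_t$. Let $v>u$ be the first index with $\mathbb E_uZ_v>2500\mu$. This index is determined at step $u$. Let $H$ be the event that the run has positive loss, and let $\ell$ be its loss in steps up to and including $v$.

The loss before step $v$ is at most $Z_{v-1}\mathbf 1_H$. If the run includes step $v$, then Lemma 4(1) and (6) bound the conditional expected loss of that step by $m_ve^{-\kappa}\le2e^{-\kappa}\mathbb E_vZ_{v-1}$. Lemmas 3, 4(4) and 7 now give
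$$\mathbb E_u\ell\le2500\mu\Big(\sqrt{2\Pr(H)}+2e^{-\kappa}\Big)\le\frac{\mu}{5r}. \tag{8}$$

Let $R$ be the event that the run includes step $v$. If $Z_v=\infty$, then $R$ is impossible and (8) finishes the proof. Otherwise, $Z_v=Z_u$ on $R\setminus H$. By Markov's inequality and Lemma 4(3),
$$\Pr(R)\le\Pr(H)+\Pr(Z_u>50\mu)+\Pr(Z_v\le50\mu)\le10^{-9}+\tfrac1{50}+\tfrac1{50}<0.045.$$
On $R$ we have $W_v=Z_u+\ell$. Hence Lemma 4(4) and (8) give
$$\mathbb E_u[W_v\mathbf 1_R]\le0.3\mu+0.2\mu=\mu/2.$$
On $R$, the rest of the run is the run from $v$. By the induction hypothesis, the expected total loss is at most $\mu/(5r)+\mu/(4r)\le\mu/(2r)$. □

**Theorem 3.** *If $c$ is log-concave, then Algorithm 2 runs in polynomial time and has ratio $52\kappa=O(1+\log r)$, for every $T$.*

**Proof.** The algorithm draws $nN$ samples and performs one greedy computation on each.

Let $L$ be the total loss of all rejections, and put $Q=\mathbb E(W_0+L)$. This is finite because $L\le n\,c(E)$. By (5), we always have $W_t\le W_0+L$, and
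$$Q=\mathbb E\sum_{t\text{ bought}}\min\{x_t,b_t\}. \tag{9}$$

We first show that $Q\le4\,\mathrm{WS}$. Write $\eta=\eta_N$. The choice $N=n+25$ gives $n\eta\le1/8$. Let $I_t$ be the indicator of an unsafe rejection at step $t$. Such a rejection requires $0<m_t<\infty$ and $\hat m_t\le zm_t$, where $z=x_t/(2\kappa m_t)<1/2$. By Lemma 5(1), it has conditional probability at most $\eta z$. The samples of step $t$ are conditionally independent of $c$, and $zm_t\le\frac12\min\{x_t,m_t\}$. With (5) and (6), this gives
$$\mathbb E[b_tI_t]\le\eta Q,\qquad\mathbb E[W_tI_t]\le\mathbb E[(W_{t-1}+b_t)I_t]\le2\eta Q.$$

Every safe rejection belongs to a run from step $0$, from a purchase, or from an unsafe rejection. At most $r$ starting points of the first two kinds have $W_u>0$, because $W_u=0$ after the $r$th purchase. Applying Lemma 8 to all runs and adding the losses of unsafe rejections, we obtain
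$$\mathbb EL\le\frac{rQ+2n\eta Q}{2r}+n\eta Q\le\frac34Q.$$
Therefore $Q\le4\,\mathrm{WS}$.

It remains to bound the payments. If $x_t\le4\kappa m_t$, then $x_t\le5\kappa\,\mathbb E_t\min\{x_t,b_t\}$ by Lemma 4(2). By (9), purchases of this kind cost at most $5\kappa Q$ in expectation.

Now let $x_t>4\kappa m_t$. If $m_t=0$, there is almost surely no purchase. Otherwise $z=x_t/(2\kappa m_t)>2$. By Lemma 4(4) and Chebyshev's inequality, the conditional expected payment is at most
$$\frac{2\kappa m_tz}{N(z-1)^2}\le\frac{4\kappa m_t}{N}.$$
By (6), these payments total at most $8\kappa nQ/N\le8\kappa Q$ in expectation. The expected cost is thus at most $13\kappa Q\le52\kappa\,\mathrm{WS}$. □

### 5.4. Independent costs

We now assume that the costs are independent and IFRA, with known distributions. Let $\Lambda_a(\theta)=-\ln\Pr(c(a)>\theta)$, and let $\Lambda_U(\theta)$ be the vector of these values on $U$. Define the potential
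$$\Psi(S,U)=\int_0^\infty d(S,\Lambda_U(\theta))\,d\theta.$$

> **Algorithm 3.** Process the elements one at a time, in any order consistent with the stages. Let $a$ be the current element, $S$ the set bought so far, and $U$ the set of later elements. Put
> $$h(\theta)=d(S,\Lambda_U(\theta))-d(S+a,\Lambda_U(\theta)),\qquad G=\int_0^\infty h(\theta)\,d\theta.$$
> Buy $a$ if and only if $c(a)<4G$.

Each value of $h$ is given by two submodular minimizations. Since $\Lambda_U(\lambda\theta)\ge\lambda\Lambda_U(\theta)$, Lemma 2 shows that $h$ takes values in $[0,1]$ and satisfies
$$1-h(\lambda\theta)\ge\min\{1,\lambda(1-h(\theta))\}\qquad(\lambda\ge1). \tag{10}$$
In particular, $h$ is nonincreasing.

**Lemma 9.** *Let $h:(0,\infty)\to[0,1]$ satisfy (10), and let $G=\int h$. Let $X$ be IFRA, with $\Lambda(\theta)=-\ln\Pr(X>\theta)$. Then*
$$\mathbb E\min\{X,4G\}\le4\int_0^\infty(h(\theta)-\Lambda(\theta))^+\,d\theta.$$

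**Proof.** Let $q=\inf\{\theta>0:\Lambda(\theta)\ge h(\theta)\}$, which is finite. If $q=0$, then either $h\equiv0$ or $\Lambda$ is bounded away from zero. In the latter case the IFRA property forces $X=0$. In both cases the left side vanishes.

Otherwise, rescale so that $q=1$, and let $y=\max\{\Lambda(1^-),h(1^+)\}\in[0,1]$. Then $\Lambda\le y\le h$ on $(0,1)$, and $\Lambda\ge y\ge h$ on $(1,\infty)$. We compare $\Lambda$ and $h$ with
$$\Lambda^0(\theta)=y\theta,\qquad h^0(\theta)=(1-(1-y)\theta)^+.$$
By the IFRA property and (10), we have $\Lambda\le\Lambda^0$ and $h\ge h^0$ on $(0,1)$. Both inequalities are reversed on $(1,\infty)$.

Put $A=\int_0^1(h-h^0)\ge0$ and $B=\int_0^1(\Lambda^0-\Lambda)\ge0$. Then
$$\int_0^\infty(h-\Lambda)^+=\frac12+A+B,\qquad G\le\frac1{2(1-y)}+A.$$
Consequently,
$$\mathbb E\min\{X,4G\}=\int_0^{4G}e^{-\Lambda(\theta)}d\theta\le\int_0^{2/(1-y)}e^{-y\theta}d\theta+4A+B.$$
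It suffices to show that the last integral is at most 2. This is clear for $y=0$ and for $y\ge1/2$. For $0<y<1/2$ it is equivalent to $2y/(1-y)\le-\ln(1-2y)$. That inequality holds because the coefficients of $y^k$ on its two sides are $2$ and $2^k/k\ge2$. □

**Theorem 4.** *If the costs are independent and IFRA, then Algorithm 3 has ratio 4, for every matroid and every $T$.*

**Proof.** For every $F\subseteq E$, we have $r-\mathrm{rk}(E_{\le\theta})\ge r-\mathrm{rk}(F)-|E_{\le\theta}\setminus F|$. Also $\Pr(c(a)\le\theta)\le\Lambda_a(\theta)$. Taking expectations, maximizing over $F$ and using (1), we get $\Psi(\varnothing,E)\le\mathrm{WS}$.

Consider a step that starts with $\Psi(S,U+a)<\infty$. Separating the sets $F$ that contain $a$ from those that do not gives
$$d(S,\Lambda_{U+a}(\theta))=d(S+a,\Lambda_U(\theta))+(h(\theta)-\Lambda_a(\theta))^+.$$
After the step, the potential is $\Psi(S+a,U)$ if $a$ is bought, and $\Psi(S+a,U)+G$ otherwise. The element is always bought when $G=\infty$, so the potential stays finite.

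Since $c(a)$ is independent of the past, the expected payment plus four times the new potential equals
$$4\Psi(S+a,U)+\mathbb E\min\{c(a),4G\}.$$
By Lemma 9, this is at most $4\Psi(S,U+a)$. Summing over the steps bounds the expected cost by $4\Psi(\varnothing,E)\le4\,\mathrm{WS}$.

At the end $\Psi(S,\varnothing)<\infty$, so $S$ spans $M$. An element of $\mathrm{cl}(S)$ has $G=0$ and is never bought. Hence $S$ is a base. □

## 6. Lower bounds

**The constants in Theorem 1 are tight.** Take two parallel elements. The first has first-stage cost $x$, and the second has a standard exponential second-stage cost. Then $\mathrm{WS}=1-e^{-x}$. For $x=1$, every policy pays 1 in expectation, so no ratio below $e/(e-1)$ is possible. The single-sample policy pays $xe^{-x}+1-e^{-x}$, and its ratio tends to 2 as $x\to0$.

**Log-concave marginals do not suffice.** Take one first-stage element of cost $\varepsilon$ and $k$ second-stage elements, all parallel. With probability $\varepsilon$, the second-stage costs are independent and uniform on $[1-\varepsilon,1]$. Otherwise they are independent and uniform on $[0,1-\varepsilon]$. Each of them is then uniform on $[0,1]$. Every policy pays at least $\varepsilon(1-\varepsilon)$, whereas $\mathrm{WS}\le\varepsilon^2+1/k$. The ratio is unbounded.

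**The matroid assumption cannot be dropped.** Suppose that we must buy one of $k$ disjoint paths, each with a left edge and a right edge. Left edges cost 1 in the first stage and $k$ in the second. Right edges cost $k$ in the first stage and have independent exponential costs of mean $k$ in the second. The cost vector is log-concave, and $\mathrm{WS}\le2$.

A policy that buys no left edge early, or buys some right edge early, pays at least $k$. If it buys only $j\ge1$ left edges early, it pays at least $j+(k/j)(1-e^{-j})$ in expectation. Every policy therefore pays at least $\sqrt k$, and its ratio is at least $\sqrt k/2$.
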